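# On the Cost of Converting Sum-Product Networks into Bipartite Bayesian Networks without Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Melibari and Poupart showed that a Sum-Product Network (SPN) is equivalent to a Bayesian Network (BN) of polynomial size in which one layer of independent hidden variables points to the observable variables. Their conditional distributions are stored as Algebraic Decision Diagrams (ADDs). We ask whether ADDs are still needed when the hidden variables may be chosen freely, and we determine the cost of doing without them. For SPNs of polynomial size over $N$ variables, the worst-case size of the smallest such BN is $N^{\Theta(\log N)}$ with decision trees, $N^{\Theta(\log N/\log\log N)}$ with trees that branch on sets of values, and $2^{\Theta(N)}$ with tables. The lower bounds allow any number of hidden variables, with arbitrary finite domains and priors. The first two hold even for approximation within a constant total variation distance.

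## 1 Introduction

Sum-Product Networks (Poon & Domingos, 2011) are deep models, yet Zhao et al. (2015) found that each of them can be written as a Bayesian Network with only two layers. Each sum node becomes a hidden variable, the hidden variables are mutually independent, and the observable variables are their children. The depth of the SPN moves into the conditional probability distributions (CPDs), which are represented by ADDs.

Zhao et al. motivate ADDs by the weaknesses of the alternatives: tables ignore context-specific independence (Boutilier et al., 1996), and trees must replicate shared subgraphs. This explains why their particular CPDs are expensive to write as tables or trees. It does not show that the distribution is expensive, because the hidden variables are ours to choose.

The uniform distribution on strings of even parity illustrates the difference. Its usual SPN is a ladder of width two, and the resulting ADDs unfold into trees of exponential size. The same distribution is generated by $X_i=Z_i\oplus Z_{i+1}$, with indices modulo $N$ and independent fair bits $Z_i$. This BN has tables with four rows. Can a good choice of hidden variables always make ADDs unnecessary?

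We show that it cannot, and we find the worst-case cost for SPNs of polynomial size up to a constant factor in the exponent.

| Representation of the CPDs | Size of the smallest bipartite BN |
|---|---|
| ADDs (Zhao et al., 2015) | $N^{O(1)}$ |
| Trees branching on sets of values, or disjoint rules | $N^{\Theta(\log N/\log\log N)}$ |
| Trees | $N^{\Theta(\log N)}$ |
| Tables | $2^{\Theta(N)}$ |

The paper makes three contributions. First, we prove that for trees, balancing the SPN and unfolding its ADDs is optimal in this sense. The proof follows a random walk on the hidden variables and measures the length of its image at $\Theta(\log N)$ scales at once. Second, we show that branching on sets of values saves a factor $\log\log N$ in the exponent, and that no system of disjoint rules saves more. Third, we show that tables can require size $2^{\Omega(N)}$ for an SPN with just two layers of sums.

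## 2 Related Work

Other ways to attach hidden variables to an SPN were developed by Peharz et al. (2017) and Butz et al. (2020). These are constructions, whereas our question concerns all possible hidden variables.

Yin & Zhao (2024), building on Valiant et al. (1983) and Raz & Yehudayoff (2008), converted SPNs of polynomial size into tree-shaped SPNs of size $N^{O(\log N)}$. Our upper bound for ordinary trees is a direct consequence of their work. They also proved a lower bound for tree-shaped SPNs of restricted depth, and Raz (2006) separated multilinear circuits from multilinear formulas. Such bounds do not apply to BNs with tree CPDs, whose trees need not come from a common formula. For example, the network $X_{uv}=Z_u\vee Z_v$ has tiny trees, although its likelihood counts the vertex covers of a graph.

The closest techniques come from the complexity of sampling (Viola, 2012), where a bipartite BN with deterministic tree CPDs is called a decision forest. Lovett & Viola (2011) and Beck et al. (2012) proved that good error-correcting codes are hard to sample by setting the distance of the code against hypercontractivity. We borrow this idea. Our target must have a small SPN, however, and at any single scale it yields only a polynomial bound. The new step is to add up the contributions of many scales in the presence of constant error.

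Viola (2023) proved that sampling prefix sums, a tractable distribution, takes $\Omega(\log N/\log\log N)$ adaptive probes to uniform cells of $O(\log N)$ bits. Alekseev et al. (2025) proved a bound of $(\log N)^{\Omega(1)}$ probes for permutations, using the entropy that survives a restriction of the inputs. That theme reappears in Section 4.3. Neither bound excludes trees of polynomial size, which can make $\log N$ Boolean tests.

For non-adaptive probes, which correspond to tables, Byramji et al. (2026) obtained a bound of $N/\mathrm{polylog}\,N$ for a mixture of distributions that are constant on blocks. Section 4.4 follows their scheme of random blocks and conditioning on inputs of high degree. By placing codes in the blocks, we remove the polylogarithmic loss for exact representation. Their result also covers approximation.

## 3 Preliminaries

We write $1:N$ for $\{1,\dots,N\}$, $\log$ for the binary logarithm, and $H(\cdot)$ for Shannon entropy in bits. The distance between two distributions is their total variation distance, and $\mathrm{dist}$ denotes Hamming distance between strings. The *surprisal* of a random variable $U$ with mass function $p$ is the random variable $\iota(U)=\log(1/p(U))$. Conditional surprisal is defined in the same way from the conditional mass function.

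### 3.1 Bipartite Bayesian Network

**Definition 1.** A *bipartite BN* has mutually independent hidden variables $\mathbf Z=(Z_1,\dots,Z_m)$ with finite domains and priors $\mu_1,\dots,\mu_m$, and Boolean observable variables $\mathbf X_{1:N}$ whose parents are all hidden. It represents the marginal distribution of $\mathbf X$.

We write $\mu=\prod_j\mu_j$ and always delete values of prior probability zero. A *box* is a set $C_1\times\dots\times C_m$ of hidden assignments.

**Definition 2.** A *rule CPD* for $X_i$ is a partition of the hidden assignments into boxes, with a value of $\Pr(X_i=1)$ for each box. We distinguish three special cases.

1. A *table* has one box for each assignment of the parents.
2. A *tree* has one box for each leaf. Each internal node tests one hidden variable and has one child for each of its values.
3. A *grouped tree* is like a tree, except that the children of a node correspond to the parts of a partition of the tested variable's domain.

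Let $L_i$ be the number of boxes for $X_i$. The size of the BN is $|\mathcal B|=\sum_j|\mathrm{dom}(Z_j)|+\sum_iL_i$, which is polynomially related to the number of entries in an explicit description. Our trees are the ADDs of Zhao et al. in which no node has two incoming edges.

Every bipartite BN has a *deterministic form*. For each box whose probability lies strictly between 0 and 1, add a Boolean hidden variable with that bias, and let $X_i$ copy it on that box. Then $\mathbf X$ is a function of $\mathbf Z$. Trees remain trees, each $L_i$ at most doubles, and each new variable has a single child.

### 3.2 Sum-Product Network

An SPN is a rooted DAG of nonnegatively weighted sums and products, whose terminal nodes are univariate distributions, possibly indicators. Throughout, SPNs are complete and decomposable: the children of a sum have equal scopes, and the children of a product have disjoint scopes. The size $|\mathcal S|$ counts nodes and edges. The *sum-depth* is the largest number of sum nodes on a path.

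The weights can be normalized without enlarging the graph (Zhao et al., 2015), so we assume that each node $u$ computes a distribution $f_u$. We use one further result.

**Fact 1** (Yin & Zhao, 2024, Section 3.1). An SPN of size $N^{O(1)}$ over $N$ variables is equivalent to an SPN of size $N^{O(1)}$ and height $O(\log N)$.

### 3.3 Codes and Hypercontractivity

**Fact 2** (Gilbert–Varshamov bound). For each $\ell\ge1$ there is a linear map $E_\ell:\{0,1\}^\ell\to\{0,1\}^{8\ell}$ such that distinct inputs have images at Hamming distance at least $2\ell$.

Consider a reversible continuous-time Markov chain on a finite set, with jump rates $r(a,b)$, stationary law $\mu$ and semigroup $P_t$. Define

$$\mathcal E(f)=\tfrac12\sum_{a\ne b}\mu(a)r(a,b)(f(a)-f(b))^2,\qquad \mathrm{Ent}(f^2)=\mathbb E\Big[f^2\ln\frac{f^2}{\mathbb Ef^2}\Big].$$

The chain satisfies the log-Sobolev inequality $\mathrm{LS}(\alpha)$ if $\alpha\,\mathrm{Ent}(f^2)\le\mathcal E(f)$ for all real $f$.

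**Fact 3** (Diaconis & Saloff-Coste, 1996, Lemma 3.2 and the dual form of Theorem 3.5). If several chains satisfy $\mathrm{LS}(\alpha)$, so does the chain that runs them independently and simultaneously. Moreover, $\mathrm{LS}(\alpha)$ implies $\|P_tf\|_2\le\|f\|_p$ for $p=1+e^{-4\alpha t}$.

**Fact 4** (Rothaus, 1985). $\mathrm{Ent}(f^2)\le\mathrm{Ent}((f-\mathbb Ef)^2)+2\,\mathrm{Var}(f)$.

## 4 Main Results

We state all the theorems here and prove them in the four subsections that follow.

**Theorem 1.** Every SPN of size $s$ and sum-depth $d$ over $N$ variables is represented by a bipartite BN with trees of size at most $s+Ns^d$. If $s=N^{O(1)}$, it is also represented by a bipartite BN with trees of size $N^{O(\log N)}$, and by one with grouped trees of size $N^{O(\log N/\log\log N)}$.

**Theorem 2.** Let $D$ be a power of two and let $1\le h\le D$. There is an SPN of size $2^{O(D)}$ and sum-depth $h$, over $N=64hD2^h$ variables, such that every bipartite BN with trees within distance $\varepsilon<1$ of it satisfies

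$$\frac1N\sum_{i=1}^N\log L_i\ \ge\ \frac{(1-\varepsilon)hD}{384}-2 .$$

Taking $h=D$ gives the following.

**Corollary 3.** There are SPNs of size $N^{O(1)}$ such that, for every fixed $\varepsilon<1$, every bipartite BN with trees within distance $\varepsilon$ has size $N^{\Omega(\log N)}$.

**Remark 1.** For fixed $\varepsilon$ and large $D$, the bound in Thm. 2 is $s^{\Omega(h)}$, where $s$ is the size of the SPN. Hence the exponent $d$ in Thm. 1 is optimal up to a constant factor, from constant to logarithmic sum-depth.

**Remark 2.** In the language of sampling, the distribution in Corollary 3 needs $\Omega(\log^2N)$ adaptive bit probes, or $\Omega(\log N)$ adaptive probes to cells of $O(\log N)$ bits. Its definition gives a sampler that meets both bounds.

**Theorem 4.** There are SPNs of size $N^{O(1)}$ such that every bipartite BN with rule CPDs within distance $1/100$ has size $N^{\Omega(\log N/\log\log N)}$.

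**Theorem 5.** There are SPNs of size $N^{O(1)}$ and sum-depth 2 such that every bipartite BN with tables that represents the same distribution has size $2^{\Omega(N)}$.

**Remark 3.** Thm. 4 matches the last bound of Thm. 1. Thm. 5 is matched by a single hidden variable with $2^N$ values. Padding with constant variables extends Corollary 3 and Thms. 4 and 5 to all large $N$.

### 4.1 SPN to BN

We modify the construction of Zhao et al. so that one hidden variable makes the choices for $t$ consecutive layers.

Given a set of nodes with disjoint scopes, one *round* does the following. It replaces each sum node by a child drawn independently according to the weights, replaces each product node by all its children, and keeps each terminal node. For each internal node $u$, let $Z_u$ be an independent hidden variable distributed as the result of $t$ rounds started from $\{u\}$. The scopes of the nodes in $Z_u$ partition $\mathrm{scope}(u)$. Each round preserves the expected product of the nodes' distributions, so

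$$f_u=\mathbb E\prod_{w\in Z_u}f_w. \tag{1}$$

The CPD of an observable variable $X$ is obtained by applying Alg. 1 to the root.

> **Algorithm 1.** $\mathrm{BuildTree}(u,X)$, for $X\in\mathrm{scope}(u)$
>
> 1. If $u$ is terminal, return a leaf labeled with $f_u$.
> 2. Otherwise create a node that tests $Z_u$.
> 3. Group the values of $Z_u$ according to their unique member $w$ with $X\in\mathrm{scope}(w)$.
> 4. For each group, attach a fresh copy of $\mathrm{BuildTree}(w,X)$.

**Lemma 6.** For every node $u$, the trees $\mathrm{BuildTree}(u,X)$ with $X\in\mathrm{scope}(u)$ jointly generate $f_u$.

*Proof.* We use induction on the height of $u$. The terminal case is immediate. Otherwise condition on $Z_u$. For each $w\in Z_u$, the trees of the variables in $\mathrm{scope}(w)$ continue from $w$ and test only hidden variables of the sub-SPN rooted at $w$. These sub-SPNs have disjoint scopes, so they share no node, and none contains $u$. By the induction hypothesis the conditional distribution is $\prod_{w\in Z_u}f_w$. Eq. 1 completes the step. ∎

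*Proof of Thm. 1.* For $t=1$, each group is a single value, and only sum nodes cause branching. We obtain ordinary trees with at most $s^d$ leaves, and the hidden domain sizes sum to at most $s$. Fact 1 then gives the second claim.

For the third claim, apply Fact 1 and then make the products binary. If a product has scope size $n$ and its children have scope sizes $n_i$, Kraft's inequality gives a binary tree with child $i$ at depth at most $\lceil\log(n/n_i)\rceil$. These logarithms sum to at most $\log N$ along any path. The new SPN therefore has size $s'=N^{O(1)}$ and height $K=O(\log N)$.

Each value of $Z_u$ now has at most $2^t$ members. Each grouped tree has out-degree at most $s'$ and depth at most $\lceil K/t\rceil$. Thus

$$|\mathcal B|\le s'(s'+1)^{2^t}+N(s')^{\lceil K/t\rceil}.$$

Take $t=\lceil\frac12\log\log N\rceil$. ∎

### 4.2 Trees

We let the hidden variables evolve in continuous time. Small trees force the observable string to move slowly, while hypercontractivity forces it to visit many distant regions. To handle arbitrary priors, we tie the speed of each hidden variable to its entropy.

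Let the hidden variables evolve independently, with $Z_j$ jumping from $a$ to $b\neq a$ at rate

$$r_j(a,b)=\mu_j(b)\ln\frac1{\mu_j(a)\mu_j(b)} .$$

This chain is reversible with respect to $\mu$. Let $\mathbf Z(t)$, $0\le t\le1$, be its stationary version.

**Lemma 7.** For a tree with $L$ leaves, the expected number of times that the leaf reached by $\mathbf Z(t)$ changes is at most $2\ln L$.

*Proof.* We may assume that no variable is tested twice on a path. The event that $Z_j$ is tested then depends only on the other variables. Let $p_j$ be its probability, and put $e_j=\mathbb E\ln(1/\mu_j(Z_j))$.

The stationary jump rate of $Z_j$ is $\sum_{a\ne b}\mu_j(a)r_j(a,b)\le2e_j$. The leaf changes only when a tested variable jumps, so it changes at rate at most $2\sum_jp_je_j$.

The probability of a leaf is the product of the prior probabilities along its path. Hence $\sum_jp_je_j$ is the entropy of the leaf in nats, which is at most $\ln L$. ∎

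**Lemma 8.** If $0\le f\le1$ and $0\le t\le1$, then $\mathbb E[f(\mathbf Z(0))f(\mathbf Z(t))]\le(\mathbb Ef)^{1+t/3}$.

*Proof.* We first prove $\mathrm{LS}(2/5)$ for a single coordinate, omitting its index. For any real function $\phi$, symmetry gives

$$\mathcal E(\phi)=\sum_{a,b}\mu(a)\mu(b)\ln\frac1{\mu(a)}\,(\phi(a)-\phi(b))^2 .$$

Put $g=\phi-\mathbb E\phi$. We have $\mu(a)g(a)^2\le\mathbb Eg^2$ and $g(a)^2\le\sum_b\mu(b)(\phi(a)-\phi(b))^2$. Therefore

$$\mathrm{Ent}(g^2)\le\sum_a\mu(a)g(a)^2\ln\frac1{\mu(a)}\le\mathcal E(\phi).$$

Since $\mu(a)\mu(b)\le1/4$ for $a\ne b$, we also have $\mathcal E(\phi)\ge(\ln4)\mathrm{Var}(\phi)$. By Fact 4,

$$\mathrm{Ent}(\phi^2)\le(1+2/\ln4)\,\mathcal E(\phi)\le\tfrac52\,\mathcal E(\phi).$$

Now apply Fact 3 to the whole chain, with $p=1+e^{-4t/5}$:

$$\mathbb E[f(\mathbf Z(0))f(\mathbf Z(t))]=\|P_{t/2}f\|_2^2\le\|f\|_p^2\le(\mathbb Ef)^{2/p}.$$

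Finally, $2/p=1+\tanh(2t/5)\ge1+t/3$ on $[0,1]$, by concavity and $\tanh(2/5)>1/3$. ∎

**Lemma 9.** Suppose that the law $Q$ of $F(\mathbf Z)$ is within distance $\varepsilon<1$ of a distribution $P$. Partition the support of $P$ into classes, each of $P$-probability at most $e^{-\kappa}$, where $\kappa>0$. The expected number of classes visited by $F(\mathbf Z(t))$ during $[0,1]$ is at least $(1-\varepsilon)\kappa/6$.

*Proof.* For each class $C$ define

$$f_C(\mathbf z)=\mathbb I[F(\mathbf z)\in C]\,\min\Big(1,\frac{P(F(\mathbf z))}{Q(F(\mathbf z))}\Big),\qquad\theta_C=\int_0^1f_C(\mathbf Z(t))\,dt .$$

Then $m_C:=\mathbb Ef_C=\sum_{\mathbf x\in C}\min(P(\mathbf x),Q(\mathbf x))\le e^{-\kappa}$, and $a:=\sum_Cm_C\ge1-\varepsilon$. By stationarity and Lemma 8,

$$\mathbb E\theta_C^2\le2\int_0^1m_C^{1+t/3}dt\le2m_C\int_0^1e^{-\kappa t/3}dt\le\frac{6m_C}{\kappa}.$$

Let $\nu$ be the number of classes visited. Since $\theta_C=0$ for unvisited classes, the Cauchy–Schwarz inequality gives

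$$a^2=\Big(\mathbb E\sum_C\theta_C\Big)^2\le\mathbb E\nu\cdot\mathbb E\sum_C\theta_C^2\le\frac{6a}{\kappa}\,\mathbb E\nu .\qquad∎$$

We now define the hard distribution $P$. Consider a Boolean matrix with rows $0,\dots,h-1$ and $8D2^h$ columns. For $0\le k\le h$, divide the columns into $2^k$ consecutive intervals of equal length, called the intervals of *level* $k$.

Each interval $I$ of level $k<h$ receives an independent uniform seed $R_I\in\{0,1\}^D$. On the columns of $I$, row $k$ contains $E_D(R_I)$, with each bit repeated in a run of $2^{h-k}$ consecutive columns. The observable string is obtained by applying $E_h$ to every column. It has length $N=64hD2^h$ and determines all the seeds.

**Lemma 10.** $P$ has an SPN of size $2^{O(D)}$ and sum-depth $h$.

*Proof.* Let $I$ have level $k$. Its *state* is the restriction of rows $0,\dots,k-1$ to the columns of $I$. Intervals and runs are aligned, and their lengths are powers of two. So $I$ meets $\max(1,8D2^{k'-k})$ runs of each row $k'<k$. The state is therefore described by at most $8D+h\le9D$ bits.

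Create one node for each interval and each of its states. If $k<h$, this node is a uniform sum over the $2^D$ values of $R_I$. Each summand is the product of the nodes for the two halves of $I$, whose states are determined by $R_I$ and the state of $I$. If $k=h$, the state determines the outputs of $I$, and the node is a product of $64hD$ indicators.

The resulting SPN is complete and decomposable, and has size $O(2^h2^{9D}(2^D+hD))$. ∎

*Proof of Thm. 2.* For $0\le k<h$, put two strings of the support in the same *$k$-class* if their seeds agree at levels $0,\dots,k$. Each $k$-class has probability at most $2^{-2^kD}$.

If two strings differ in a seed of level $k$, their matrices differ in at least $2D2^{h-k}$ columns. Their Hamming distance is then at least $4hD2^{h-k}=N2^{-k}/16$. Apply this at the first level where the seeds differ, and sum a geometric series, to obtain

$$\mathrm{dist}(\mathbf x,\mathbf x')\ge\frac N{32}\sum_{k=0}^{h-1}2^{-k}\,\mathbb I[\mathbf x,\mathbf x'\text{ lie in different $k$-classes}] \tag{2}$$

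for all $\mathbf x,\mathbf x'$ in the support.

Put the given BN in deterministic form $\mathbf X=F(\mathbf Z)$. Let $\Lambda$ be the total number of changes of the coordinates of $F(\mathbf Z(t))$ during $[0,1]$. By Lemma 7, $\mathbb E\Lambda\le2\sum_i\ln(2L_i)$.

List the successive values of $F(\mathbf Z(t))$, and delete those outside the support of $P$. By the triangle inequality, the distances between consecutive remaining strings sum to at most $\Lambda$. If the walk visits $\nu_k$ different $k$-classes, then at least $\nu_k-1$ of these consecutive pairs lie in different $k$-classes. Eq. 2 and Lemma 9 give

$$2\sum_i\ln(2L_i)\ge\frac N{32}\sum_{k=0}^{h-1}2^{-k}\Big(\frac{(1-\varepsilon)2^kD\ln2}{6}-1\Big)\ge N\Big(\frac{(1-\varepsilon)hD\ln2}{192}-\frac1{16}\Big).$$

Dividing by $2N\ln2$ proves the inequality, and Lemma 10 supplies the SPN. ∎

### 4.3 Rules

The preceding distribution is easy for grouped trees. Each output depends on one bit computed from each of $h$ seeds, so $2^h$ leaves suffice. We therefore need a different distribution.

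The proof erases a small random fraction of the hidden variables. If there are few rules, the outputs remain fairly predictable. In our distribution, on the other hand, the uncertainty caused by the erasure accumulates along the paths of a tree.

Throughout this subsection $D$ is a sufficiently large integer, and

$$q=2^{10D},\qquad b=D^2,\qquad h=\Big\lfloor\frac D{100\log D}\Big\rfloor,\qquad\mathcal U=(1:q)\times\{0,1\}^D .$$

For a random variable $U$, define the truncated entropy $\bar H(U)=\mathbb E\min(4D,\iota(U))$. The first lemma is a form of the standard fact that random functions are lossless condensers (see Guruswami et al., 2009).

**Lemma 11.** There are maps $\Gamma_1,\dots,\Gamma_b:\mathcal U\to1:q$ such that every random variable $U$ on $\mathcal U$ satisfies

$$\frac1b\sum_{i=1}^b\bar H(\Gamma_i(U))\ge\bar H(U)-5\log D .$$

*Proof.* For $T\subseteq(1:b)\times(1:q)$, let $S(T)$ be the set of $u$ such that $(i,\Gamma_i(u))\in T$ for at least five indices $i$.

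Choose the maps uniformly at random. If $|T|=k\le2^{5D}$, each $u$ belongs to $S(T)$ independently, with probability at most $b^5(k/q)^5\le b^52^{-25D}$. The probability that some $T$ of size $k$ has $|S(T)|\ge k$ is thus at most

$$(bq)^k\,2^{11Dk}\,(b^52^{-25D})^k=(b^62^{-4D})^k .$$

The sum over $k\ge1$ is less than 1. Fix maps such that $|S(T)|\le|T|$ whenever $|T|\le2^{5D}$.

Given $U$ and $0\le t\le4D$, take $T=\{(i,y):\Pr(\Gamma_i(U)=y)\ge2^{-t}\}$. Then $|T|\le b2^t\le2^{5D}$, so $|S(T)|\le b2^t$. The members of $S(T)$ of probability below $2^{-t}/b^2$ have total probability at most $1/b$. Consequently

$$\frac1b\sum_i\Pr(\iota(\Gamma_i(U))\le t)\le\frac4b+\Pr(U\in S(T))\le\frac5b+\Pr(\iota(U)\le t+2\log b).$$

Take complements and integrate over $t\in[0,4D]$. The loss is at most $2\log b+20D/b\le5\log D$. ∎

We define a distribution $P$ using the complete $b$-ary tree with levels $0,\dots,h$. Each node $v$ has a state $Y_v\in1:q$, and the root has state 1. Each internal node has an independent uniform seed $R_v\in\{0,1\}^D$. The $i$th child of $v$ has state $\Gamma_i(Y_v,R_v)$. Each leaf $\ell$ outputs the $q$ bits $X_{\ell,y}=\mathbb I[Y_\ell=y]$.

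There are $n=qb^h=2^{\Theta(D)}$ outputs. As in Lemma 10, we create one SPN node for each tree node and state, summing over the seed and multiplying over the children. This gives an SPN of size $2^{O(D)}$.

The hard distribution is the product $P^{\otimes n^3}$ of $n^3$ independent copies. It has $N=n^4$ variables and an SPN of size $2^{O(D)}$. The copies allow us to make malformed outputs very rare, by a conditioning step similar in spirit to the separator of Viola (2023).

**Definition 3.** A *$V$-sampler* is a bipartite BN with deterministic rule CPDs that has at most $V$ boxes in total and whose hidden domain sizes sum to at most $V$.

The deterministic form of $\mathcal B$ is a $2|\mathcal B|$-sampler.

**Lemma 12.** Suppose that a $V$-sampler is within distance $0.01$ of $P^{\otimes n^3}$, where $\log V\le n/10^4$. Then some $V$-sampler is within distance $0.06$ of $P$ and leaves the support of $P$ with probability at most $3/n$.

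*Proof.* Couple the output $\mathbf X$ with $\mathbf X^*\sim P^{\otimes n^3}$ so that they differ with probability at most $0.01$. Call copy $c$ *valid* if $\mathbf X_c$ lies in the support of $P$.

Draw independent uniform indices $c_1,\dots,c_n$. The events "$c_1,\dots,c_t$ are valid and $c_{t+1}$ is not", for $0\le t<n$, are disjoint. Fix $t$ for which this event has probability at most $1/n$, and put $c=c_{t+1}$.

Let $A$ record $c_1,\dots,c_t$ and, for each output in those copies, the box that contains $\mathbf Z$. An intersection of boxes is a box. Given $(A,c)$, the hidden variables are therefore still independent, and $\mathbf X_c$ is generated by a $V$-sampler.

The copies in $\mathbf X^*$ are independent, so their mutual informations with $A$ satisfy

$$\sum_{c'}I(\mathbf X^*_{c'};A)\le I(\mathbf X^*;A)\le n^2\log V.$$

The average term is at most $10^{-4}$. By Pinsker's and Jensen's inequalities, the law of $\mathbf X^*_c$ given $(A,c)$ has expected distance at most $0.01$ from $P$. For $\mathbf X_c$, the expected distance is at most $0.02$.

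Consider three events, each determined by $(A,c)$:

- One of $c_1,\dots,c_t$ is invalid. This has probability at most $0.01$.
- The conditional law of $\mathbf X_c$ is farther than $0.06$ from $P$. By Markov's inequality, this has probability at most $1/3$.
- All of $c_1,\dots,c_t$ are valid, and $c$ is invalid with conditional probability above $3/n$. By the choice of $t$, this has probability at most $1/3$.

Some value of $(A,c)$ avoids all three. ∎

Let $J$ contain each index of a hidden variable independently with probability $\rho$, independently of everything else. The information left after erasing these variables is

$$W=(J,(Z_j)_{j\notin J}).$$

The next lemma is a high-probability version of Shearer's inequality. It says that the erasure hides a proportional part of any long uniform string.

**Lemma 13.** Suppose that the hidden domain sizes sum to at most $V$, where $V\ge2$. Let $R$ be uniform on $\{0,1\}^M$ and jointly distributed with $\mathbf Z$ in any way. For any family of distributions $\pi(\cdot\mid W)$ on $\{0,1\}^M$,

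$$\Pr\Big(\log\frac1{\pi(R\mid W)}<\frac{\rho M}2\Big)\le2^{-\rho M/4}+\frac1V+\frac{80\log V}{\rho M}.$$

*Proof.* Let $\eta_j(\cdot\mid r,\mathbf z_{<j})$ be the law of $Z_j$ given $R=r$ and $\mathbf Z_{<j}=\mathbf z_{<j}$, chosen arbitrarily on null events. Put

$$\xi_j=\log\frac{\eta_j(Z_j\mid R,\mathbf Z_{<j})}{\mu_j(Z_j)},\qquad\Xi=\sum_{j\notin J}\xi_j .$$

By Bayes' rule, $\sum_j\xi_j=M+\log\Pr(R\mid\mathbf Z)\le M$. For each fixed $J$,

$$\mathbb E\big[2^{M-\Xi}\pi(R\mid W)\big]\le\sum_{r,\mathbf z}\pi(r\mid J,\mathbf z_{J^c})\prod_{j\notin J}\mu_j(z_j)\prod_{j\in J}\eta_j(z_j\mid r,\mathbf z_{<j})=1 .$$

The equality follows by summing first over the $z_j$ with $j\in J$, in decreasing order of $j$. By Markov's inequality, except with probability $2^{-\rho M/4}$,

$$\log\frac1{\pi(R\mid W)}\ge M-\Xi-\frac{\rho M}4. \tag{3}$$

It remains to bound $\Xi$. Let $G$ be the event that $\mu_j(Z_j)\ge V^{-2}$ for all $j$. It fails with probability at most $1/V$, and it implies $\xi_j\le2\log V$ for all $j$.

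For $\lambda\ge0$ and $0\le x\le e^\lambda$, we have

$$x\ln^2x\le(2+\lambda)(x\ln x-x+1).$$

Indeed, for $x=e^t$ the left side is $\int_0^t(2+u)ue^u\,du$, and the last factor is $\int_0^tue^u\,du$. That factor is nonnegative for every $x\ge0$. Take $x=\eta_j/\mu_j$ and $\lambda=2\ln V$, and average under $\mu_j$ and then over $(R,\mathbf Z_{<j})$. This yields

$$\mathbb E\big[\xi_j^2\,\mathbb I[\xi_j\le2\log V]\big]\le\Big(\frac2{\ln2}+2\log V\Big)\mathbb E\xi_j\le5\log V\cdot\mathbb E\xi_j .$$

Hence $\mathbb E[\mathbb I_G\sum_j\xi_j^2]\le5M\log V$.

Given $(R,\mathbf Z)$, the variable $\Xi$ has mean at most $(1-\rho)M$ and variance at most $\rho\sum_j\xi_j^2$. Chebyshev's inequality gives

$$\Pr\Big(G\text{ and }\Xi>M-\frac{3\rho M}4\Big)\le\frac{16\rho\cdot5M\log V}{(\rho M)^2}=\frac{80\log V}{\rho M}.$$

Together with Eq. 3, this proves the lemma. ∎

*Proof of Thm. 4.* Suppose that a BN with rule CPDs is within distance $0.01$ of $P^{\otimes n^3}$ and has size at most $2^{hD/50}$. We derive a contradiction. This suffices because $hD=\Theta(\log^2N/\log\log N)$.

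Put $V=2^{1+hD/50}$ and $\rho=8/h$. Lemma 12 gives a $V$-sampler with hidden variables $\mathbf Z$ and output $\mathbf X$. Couple it with the states and seeds of the process defining $P$, so that the two outputs differ with probability at most $0.06$. Then draw $J$ independently.

Let $\sigma_v$ be the surprisal of $Y_v$ given $W$, and let $\tau_v$ be the surprisal of $R_v$ given $(W,Y_v)$. Then $\sigma_v+\tau_v$ is the surprisal of $(Y_v,R_v)$ given $W$. With $v$ uniform among the nodes of level $k$, define

$$\Phi_k=\mathbb E\min(4D,\sigma_v)\quad(k\le h),\qquad\Psi_k=\mathbb E\min(4D,\sigma_v+\tau_v)\quad(k<h).$$

*Step 1: the leaves are predictable.* Fix a leaf $\ell$ and put $g(y\mid W)=\Pr(X_{\ell,y}=1\mid W)$. A string in the support of $P$ has exactly one 1 among the outputs of $\ell$. Therefore

$$\mathbb E\big[2^{\sigma_\ell}g(Y_\ell\mid W)\big]\le\mathbb E\sum_yg(y\mid W)=\mathbb E\sum_yX_{\ell,y}\le1+\frac{3q}n\le4 .$$

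Except with probability $1/D$, it follows that $\sigma_\ell\le\log(4D)+\log(1/g(Y_\ell\mid W))$.

Let $C$ be the box in the CPD of $X_{\ell,Y_\ell}$ that contains $\mathbf Z$. When the coupled outputs agree, this CPD equals 1 on $C$, and so

$$g(Y_\ell\mid W)\ge\prod_{j\in J}\mu_j(C_j).$$

There are at most $V$ boxes, so $\mu(C)\ge1/(DV)$ except with probability $1/D$. Moreover, $C$ is independent of $J$, and the expectation over $J$ of $\sum_{j\in J}\log(1/\mu_j(C_j))$ is $\rho\log(1/\mu(C))$. Bounding $\min(4D,\sigma_\ell)$ by $4D$ on the three exceptional events, we get

$$\Phi_h\le\log(4D)+\rho\log(DV)+4D\Big(0.06+\frac2D\Big)=0.4D+O(\log D)\le0.45D .$$

*Step 2: little uncertainty is lost between levels.* Lemma 11, applied conditionally on $W$, gives

$$\Phi_k\le\Psi_k\le\Phi_{k+1}+5\log D.$$

Since $5h\log D\le D/20$, Step 1 implies

$$\Psi_k\le\frac D2\ \text{ for all }k<h,\qquad\sum_{k=0}^{h-1}(\Psi_k-\Phi_k)\le\frac D2. \tag{4}$$

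*Step 3: each level adds uncertainty.* Fix $1\le k<h$ and a node $w$ of level $k-1$, with children $v_1,\dots,v_b$. Apply Lemma 13 to $R=(R_{v_1},\dots,R_{v_b})$, with $M=bD=D^3$ and

$$\pi(r\mid W)=2^{-11D}\sum_{u\in\mathcal U}\prod_{i=1}^b\Pr\big(R_{v_i}=r_i\mid W,\,Y_{v_i}=\Gamma_i(u)\big).$$

Conditional laws on null events are again arbitrary. The term $u=(Y_w,R_w)$ shows that $\log(1/\pi(R\mid W))\le11D+\sum_i\tau_{v_i}$. The error probability in Lemma 13 is $o(1)$, because $\log V/(\rho M)=O(h^2/D^2)$. So with probability $1-o(1)$,

$$\frac1b\sum_i\tau_{v_i}\ge\frac{\rho D}2-\frac{11D}b\ge\frac{\rho D}4. \tag{5}$$

A seed has $2^D$ values, so $\Pr(\tau_{v_i}>2D)\le2^{-D}$. With probability $1-o(1)$, all $\tau_{v_i}$ are therefore at most $2D$.

Each $Y_{v_i}$ is a function of $(Y_w,R_w)$, so $\sigma_{v_i}\le\sigma_w+\tau_w$. When $w$ is uniform in its level, Eq. 4 and Markov's inequality give $\sigma_w+\tau_w\le2D$ with probability at least $3/4$.

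Thus, with probability at least $1/2$, Eq. 5 holds and $\sigma_{v_i}+\tau_{v_i}\le4D$ for every child. On this event the truncation has no effect. Outside it, the contribution to $\Psi_k-\Phi_k$ is nonnegative. Hence

$$\Psi_k-\Phi_k\ge\frac{\rho D}8=\frac Dh .$$

Summing over $1\le k<h$ gives $(h-1)D/h>D/2$, which contradicts Eq. 4. ∎

### 4.4 Tables

Let $n$ be a large power of two, and let $\ell$ be the power of two in $[\log n,2\log n)$. We consider partitions of $1:n$ into blocks of size $8\ell$. A set $T\subseteq1:n$ *hits* such a partition if some block contains at least $2\ell$ elements of $T$.

**Lemma 14.** There are partitions $\Pi_1,\dots,\Pi_n$ such that every $T$ with $|T|\le n/64$ hits at most $|T|$ of them.

*Proof.* Choose the partitions independently and uniformly. A fixed $T$ of size $t\le n/64$ hits a given one with probability at most $n2^{8\ell}64^{-2\ell}\le n^{-3}$. It hits $t$ or more with probability at most $n^tn^{-3t}$. There are at most $n^t$ sets of size $t$, and $\sum_{t\ge1}n^{-t}<1$. The empty set hits no partition. ∎

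*Proof of Thm. 5.* Let $N=2n$, and draw an index $I$ uniformly from $1:n$. The last $n$ outputs contain the Hadamard encoding of $I$, a code of distance $n/2$. Among the first $n$ outputs, each block of $\Pi_I$ contains an independent uniform codeword of $E_\ell$.

This distribution has entropy at least $n/8$. Summing over $I$, multiplying over the blocks, and summing over the at most $n^2$ codewords gives an SPN of size $O(n^4)$ and sum-depth 2.

Let $\mathcal B$ represent the distribution with tables, and let $d_j$ be the number of children of $Z_j$. The number of rows of a table is the product of its parents' domain sizes, so

$$\sum_jd_jH(Z_j)\le\sum_i\log L_i\le2n\log|\mathcal B|. \tag{6}$$

Call $Z_j$ *heavy* if $d_j>n/64$, and *light* otherwise. By Eq. 6, the heavy variables have total entropy at most $128\log|\mathcal B|$.

Pass to the deterministic form, whose additional variables are all light. Every hidden assignment has positive probability and so produces a string in the support. Changing one light variable changes fewer than $n/2$ outputs, and hence cannot change $I$. It follows that $I$ is a function of the heavy variables.

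Fix the heavy variables. By the distance of $E_\ell$, a light variable can affect the output only if its set of children among the first $n$ outputs hits $\Pi_I$. This never happens for the additional variables, which have one child each. For an original light variable $Z_j$, Lemma 14 shows that it happens with probability at most $d_j/n$ over the heavy variables. Therefore

$$\frac n8\le H(\mathbf X)\le128\log|\mathcal B|+\sum_j\frac{d_j}nH(Z_j)\le130\log|\mathcal B|,$$

where the sum is over the original light variables. Thus $|\mathcal B|\ge2^{N/2080}$. ∎

## 5 Discussion

The four representations form a strict hierarchy, even on distributions with small SPNs and with the hidden variables chosen optimally. The distribution of Section 4.4 has trees of polynomial size but needs exponential tables. That of Section 4.2 has grouped trees of polynomial size but needs superpolynomial trees. That of Section 4.3 has ADDs of polynomial size but needs superpolynomially many rules.

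Zhao et al. related the depth of an SPN to the in-degree, and hence the tree-width, of the BN that their algorithm produces. They noted that other conversions might do better. Our results give statements that hold for every bipartite conversion. If the hidden domains have polynomial size, in-degree $\Delta$ gives tables of size $N^{O(\Delta)}$. Thm. 5 therefore forces in-degree and tree-width $\Omega(N/\log N)$ already at sum-depth 2, whatever the representation of the CPDs. The quantity that does follow depth in the worst case is the exponent of the tree size (Remark 1).

The restriction to two layers is essential. The distributions in Sections 4.2 and 4.3 are latent tree models with polynomially many states, so they have small tables once edges between hidden variables are allowed. Thms. 2 and 4 can thus be read as the price of replacing a hierarchy of hidden causes by independent ones.

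We have not optimized the constants, and the codes, maps and partitions in the hard instances come from existence arguments. Thm. 4 is proved only for a small constant error, and Thm. 5 only for exact representation. We do not know whether the same bounds hold for every fixed error below 1, as the bound for trees does.

## 6 Conclusion

No choice of independent hidden variables lets tables, trees or disjoint rules replace ADDs at polynomial cost in the conversion of SPNs into bipartite BNs. For each of these representations we have given matching upper and lower bounds, up to a constant factor in the exponent. The lower bounds for trees and rules tolerate constant error, so they also apply to any learning algorithm that must output an accurate two-layer network of one of these kinds, regardless of its data or running time.

## References

Alekseev, Y., Göös, M., Myasnikov, K., Riazanov, A., and Sokolov, D. Sampling permutations with cell probes is hard. arXiv:2512.02724, 2025.

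Beck, C., Impagliazzo, R., and Lovett, S. Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. In *FOCS*, 2012.

Boutilier, C., Friedman, N., Goldszmidt, M., and Koller, D. Context-specific independence in Bayesian networks. In *UAI*, 1996.

Butz, C. J., Oliveira, J. S., and Peharz, R. Sum-product network decompilation. In *PGM*, 2020.

Byramji, F., Kane, D. M., Morris, J., and Ostuni, A. On the advantage of adaptivity for sampling with cell probes. arXiv:2605.12873, 2026.

Diaconis, P. and Saloff-Coste, L. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6(3), 1996.

Guruswami, V., Umans, C., and Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

Lovett, S. and Viola, E. Bounded-depth circuits cannot sample good codes. In *CCC*, 2011.

Peharz, R., Gens, R., Pernkopf, F., and Domingos, P. On the latent variable interpretation in sum-product networks. *IEEE TPAMI*, 39(10), 2017.

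Poon, H. and Domingos, P. Sum-product networks: A new deep architecture. In *UAI*, 2011.

Raz, R. Separation of multilinear circuit and formula size. *Theory of Computing*, 2, 2006.

Raz, R. and Yehudayoff, A. Balancing syntactically multilinear arithmetic circuits. *Computational Complexity*, 17(4), 2008.

Rothaus, O. S. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 64(2), 1985.

Valiant, L. G., Skyum, S., Berkowitz, S., and Rackoff, C. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 12(4), 1983.

Viola, E. The complexity of distributions. *SIAM Journal on Computing*, 41(1), 2012.

Viola, E. New sampling lower bounds via the separator. In *CCC*, 2023.

Yin, L. and Zhao, H. On the expressive power of tree-structured probabilistic circuits. In *NeurIPS*, 2024. arXiv:2410.05465.

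Zhao, H., Melibari, M., and Poupart, P. On the relationship between sum-product networks and Bayesian networks. In *ICML*, 2015. arXiv:1501.01239.
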